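# Covariance Restrictions in Natural Variational Annealing: Sharp Bounds on the Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural Variational Annealing searches for the global modes of an objective by fitting a Gaussian mixture to a Gibbs measure at decreasing temperature. With full covariance matrices, one component per mode is enough. We determine how many are needed when the covariances are restricted to save computation. Our results concern globally optimal mixtures in the zero-temperature limit, for smooth objectives on $\mathbb R^d$ with a fixed number of non-degenerate global modes, equal Laplace weights, and Hessian condition numbers at most $\kappa>1$. We consider any scale-invariant covariance family that contains the identity and has metric entropy $o(d^2)$. Examples are isotropic matrices, diagonal matrices, and diagonal plus rank $o(d/\log d)$ matrices. For fixed $\kappa$, the worst-case number of components needed to recover all the modes is $S(\kappa)^{d/2+o(d)}$, where $S(\kappa)>1$ is Specht's ratio, whichever such family is used. With exponentially fewer components, all the means can converge to the same mode. Recovering the Laplace weights takes $\kappa^{d/2+o(d)}$ components in the worst case. For diagonal covariances in fixed dimension $d\ge2$, the threshold for the modes is of order $\kappa^{(d-1)/2}$.

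## 1 Introduction

Let $\ell:\mathbb R^d\to\mathbb R$ have $I$ non-degenerate global modes $\xi_1^*,\dots,\xi_I^*$, and write $H_i=-\nabla^2\ell(\xi_i^*)$. As the temperature $\omega$ decreases to $0$, the Gibbs measure $g_\omega\propto e^{\ell/\omega}$ concentrates on these modes, with Laplace weights $\tilde c_i\propto\det(H_i)^{-1/2}$ (Hwang, 1980). Natural Variational Annealing (NVA; Le Minh et al., 2025) exploits this by solving
$$\max_q\ \mathbb E_q[\ell(\xi)]+\omega\mathcal H(q)\tag{P}$$
over Gaussian mixtures $q$ with $K$ components, where $\mathcal H$ is the entropy. The means estimate the modes, and the mixture weights estimate the $\tilde c_i$.

Le Minh et al. (2025) conjectured that, for $K=I$ and full covariances, the solutions of (P) recover both the modes and the weights. Lu et al. (2017) had obtained such a result under constraints on the weights and on the separation of the means. Le Minh et al. (2026) proved a version for every $K\ge I$, with truncated mixtures on a compact domain. Full covariances cost $O(d^3)$ operations per component and iteration, so the 2025 and 2026 papers both propose diagonal or isotropic covariances for large $d$.

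It is natural to ask what this restriction costs. Earlier work on isotropic mixtures studies their optimization and approximation error (Huix et al., 2024; Petit-Talamon et al., 2025). Mode collapse has been analyzed as a failure of the training dynamics (Soletskyi et al., 2024), which annealing can mitigate (Fogliani et al., 2026). Closest to our question, Sheng et al. (2025) show that the optimal product measure collapses onto one part of a well-separated mixture. Their mechanism is that a single product measure cannot cover both parts without also covering the regions in between. A mixture does not have this difficulty, since it can place one component at each mode.

We show that the optimal mixture may nevertheless leave modes empty, even with exponentially many spare components. A moderately anisotropic mode gains a little from every component that it receives. For a very long time, this gain exceeds the value of a first component at a more anisotropic mode.

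**Contributions.** We work under the regularity conditions of Assumption 2.1, and let $\omega\to0$ with $\ell$, $d$ and $K$ fixed.

1. *An allocation problem.* For every scale-invariant covariance family containing the identity, (P) reduces to a problem of distributing $K$ components among the modes (Theorem 2.2). We bound the value of an extra component from both sides (Lemma 3.1).
2. *The exact exponent for the modes.* Suppose that the Laplace weights are equal and that the $H_i$ have condition numbers at most $\kappa$. Then $K>(I-1)S(\kappa)^{d/2}$ guarantees that optimal mixtures recover every mode. For any family of metric entropy $o(d^2)$, and large $d$, we construct an objective on which they recover only one mode for all $K\le e^{-\varepsilon d}S(\kappa)^{d/2}$ (Theorem 4.1). In the worst case, such a family is therefore no better than the isotropic one at the exponential scale.
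3. *The weights, and fixed dimension.* In the same setting, the threshold for the Laplace weights is $\kappa^{d/2+o(d)}$ (Theorem 4.2). For diagonal covariances and fixed $d\ge2$, we find the threshold for the modes up to a factor independent of $\kappa$ (Theorem 4.3).

The collapse results describe global solutions of (P), which are the target of annealing. They do not describe every local solution at which an algorithm may stop.

**Outline.** Section 2 gives the setting and the zero-temperature limit. Section 3 studies the allocation problem and gives an example in the plane. Section 4 states the sharp bounds. The proofs are in Appendices A to D.

## 2 Variational annealing with restricted covariances

In this section, we fix the assumptions and identify the limit of (P).

### 2.1 Setting

**Assumption 2.1.** The function $\ell$ satisfies the following conditions.

- It is twice continuously differentiable. Its maximum is $0$, attained exactly at $\xi_1^*,\dots,\xi_I^*$, with $I\ge2$ and every $H_i$ positive definite.
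- Its supremum outside any neighborhood of $\{\xi_1^*,\dots,\xi_I^*\}$ is negative.
- We have $\int e^{\ell}<\infty$, and $\ell(\xi)\ge-C(1+\|\xi\|)^C$ for some $C>0$.

Any distinct points and positive definite matrices arise in this way. Indeed, with $Q_i(\xi)=\frac12(\xi-\xi_i^*)^TH_i(\xi-\xi_i^*)$, take
$$\ell=-\frac{\prod_iQ_i}{\sum_i\prod_{j\ne i}Q_j}.\tag{1}$$
The denominator never vanishes, $\min_iQ_i/I\le-\ell\le\min_iQ_i$, and $\ell=-Q_i+O(\|\xi-\xi_i^*\|^4)$ near $\xi_i^*$.

A *covariance family* is a set $\mathcal C$ of positive definite $d\times d$ matrices that contains the identity $\mathrm{Id}$ and is closed under multiplication by positive scalars. Let $\mathcal Q_K$ be the set of mixtures $\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\Sigma_k)$ with $\pi_k\ge0$ and $\Sigma_k\in\mathcal C$.

Problem (P) is equivalent to minimizing $\mathrm{KL}(q\|g_\omega)$. We call a path $(q_\omega)_{\omega>0}$ in $\mathcal Q_K$ *optimal* if
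$$\mathrm{KL}(q_\omega\|g_\omega)-\inf_{q\in\mathcal Q_K}\mathrm{KL}(q\|g_\omega)\xrightarrow[\omega\to0]{}0 .$$
Optimal paths always exist, and paths of exact solutions are optimal.

Fix disjoint open balls $U_i$ centered at the modes. A path *recovers* $\xi_i^*$ if $\min_k\|\mu_k-\xi_i^*\|\to0$ and $\liminf q_\omega(U_i)>0$. It *collapses onto* $\xi_1^*$ if $(\mu_k,\Sigma_k)\to(\xi_1^*,0)$ for every $k\in[K]$. In a collapse, the other modes do not even attract a component of negligible weight.

### 2.2 The zero-temperature limit

For a positive definite matrix $H$, we measure the best fit of $k$ components to a Gaussian by
$$z_k(H)=\sup_{q\in\mathcal Q_k}\exp\big\{-\mathrm{KL}\big(q\,\|\,\mathcal N(0,H^{-1})\big)\big\},\qquad z_0(H)=0 .$$
For $k\ge1$, this quantity lies in $(0,1]$. It is non-decreasing in $k$, and is unchanged when $H$ is multiplied by a positive scalar.

An *allocation* is a vector $\mathbf k=(k_1,\dots,k_I)$ of non-negative integers with $\sum_ik_i\le K$. Its value is
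$$\Phi(\mathbf k)=\sum_{i=1}^I\tilde c_i\,z_{k_i}(H_i).$$
We write $\Phi_K$ for the largest value, and call an allocation *optimal* if it attains $\Phi_K$.

**Theorem 2.2 (Zero-temperature limit).** *Let $\ell$ satisfy Assumption 2.1, let $\mathcal C$ be a covariance family, and let $(q_\omega)$ be an optimal path in $\mathcal Q_K$. Then $\mathrm{KL}(q_\omega\|g_\omega)\to-\log\Phi_K$. Moreover, every sequence of temperatures tending to $0$ has a subsequence for which there are an optimal allocation $\mathbf k$ and disjoint sets $G_i\subset[K]$ of sizes $k_i$ such that*
$$(\mu_k,\Sigma_k)\to(\xi_i^*,0)\ \text{ for }k\in G_i,\qquad\sum_{k\in G_i}\pi_k\to\frac{\tilde c_i\,z_{k_i}(H_i)}{\Phi_K}.$$

The proof is given in Appendix A. For full covariances, $z_k=1$ for all $k\ge1$, so $K\ge I$ components recover all the modes and their Laplace weights. This agrees with Lu et al. (2017) and Le Minh et al. (2026). For restricted covariances, the modes compete for the components.

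## 3 Allocation of the components among the modes

We now give conditions under which a mode receives a component, and conditions under which one mode receives them all.

### 3.1 The value of one more component

**Lemma 3.1.** *Fix a covariance family and a matrix $H$, and write $z_k=z_k(H)$. For all integers $M>k\ge0$,*
$$\frac{(z_M-z_k)^2}{2M}\ \le\ z_{k+1}-z_k\ \le\ \frac{z_{k+1}}{k+1}.$$

The upper bound says that $z_k/k$ is non-increasing. In particular, $z_k\le kz_1$, which is the $\log k$ bound of Jaakkola and Jordan (1998). The lower bound holds at every $k$, so the fit cannot stall and then resume. Its proof, in Appendix B, adapts the greedy arguments used for submodular functions (Nemhauser et al., 1978) and for mixtures (Li and Barron, 1999).

**Proposition 3.2.** *Under the assumptions of Theorem 2.2:*

*(a) If $K>\dfrac{1-\tilde c_i}{\tilde c_i\,z_1(H_i)}$, every optimal path recovers $\xi_i^*$.*

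*(b) If there is $M>K$ such that*
$$\tilde c_1\,\frac{\big(z_M(H_1)-z_K(H_1)\big)^2}{2M}>\max_{j\ne1}\ \tilde c_j\,z_1(H_j),\tag{2}$$
*every optimal path collapses onto $\xi_1^*$.*

### 3.2 An example in the plane

Collapse already occurs for $d=I=K=2$, with diagonal or isotropic covariances. Take (1) with
$$H_1=\begin{pmatrix}26&24\\24&26\end{pmatrix},\qquad H_2=\frac12\begin{pmatrix}101&99\\99&101\end{pmatrix}.$$
Both determinants are $100$, so $\tilde c_1=\tilde c_2=1/2$. Appendix D.4 shows that
$$z_1(H_1)=\tfrac5{13},\qquad z_1(H_2)=\tfrac{20}{101},\qquad z_2(H_1)>0.586 .$$
Since $z_1(H_1)+z_1(H_2)<0.583$ and $z_2(H_2)\le2z_1(H_2)<0.4$, the only optimal allocation is $(2,0)$. Both means converge to $\xi_1^*$, although the Gibbs measure puts half of its limiting mass at $\xi_2^*$.

## 4 Number of components needed

In this section, $\mathcal A(d,I,\kappa)$ is the set of objectives satisfying Assumption 2.1 whose matrices $H_i$ have a common determinant and condition numbers at most $\kappa$. Thus $\tilde c_i=1/I$, and no mode is favored by its height or its weight. The proofs rely on the estimates of Appendix C and are given in Appendix D.

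### 4.1 Subquadratic covariance families

A sequence $(\mathcal C_d)$ of covariance families is *subquadratic* if, for every $\delta>0$, the set $\{\Sigma\in\mathcal C_d:\operatorname{tr}\Sigma=d\}$ has a $\delta\sqrt d$-net in Frobenius norm with $e^{o(d^2)}$ elements.

The usual volume bound gives a net with $e^{O(m\log d)}$ elements in each of the following cases:

- $\mathcal C_d$ lies in a linear space of dimension $m$, as for isotropic, diagonal, banded or block-diagonal matrices;
- $\Sigma=LL^T$, where $L$ has $m$ free entries and is zero elsewhere;
- $\Sigma=D+VV^T$, where $D$ is positive diagonal and $V\in\mathbb R^{d\times r}$, with $m=d(r+1)$.

In each case, the trace constraint makes the parameters, and the Lipschitz constant of the parameterization, polynomially bounded in $d$. These families are therefore subquadratic whenever $m=o(d^2/\log d)$.

### 4.2 Recovery of the modes

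For $\kappa>1$, Specht's ratio (Specht, 1960) is
$$S(\kappa)=\max_{0\le p\le1}\frac{1+p(\kappa-1)}{\kappa^p}=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa}.\tag{3}$$
It satisfies $1<S(\kappa)<\kappa$, and the maximum is attained in $(0,1)$.

**Theorem 4.1 (Modes).** *Fix $I\ge2$ and $\kappa>1$.*

*(a) For every $d$, every covariance family, every $\ell\in\mathcal A(d,I,\kappa)$ and every $K>(I-1)S(\kappa)^{d/2}$, every optimal path recovers all the global modes.*

*(b) Let $(\mathcal C_d)$ be subquadratic and let $\varepsilon>0$. For all large $d$, there is $\ell\in\mathcal A(d,I,\kappa)$ such that, for every $K\le e^{-\varepsilon d}S(\kappa)^{d/2}$, every optimal path collapses onto $\xi_1^*$.*

For $\kappa=10$, the threshold grows roughly as $1.36^d$, whereas full covariances need $I$ components.

The objective in (b) is the rational function (1). Each $H_i$ has two distinct eigenvalues, and all the $H_i$ share one uniformly random pair of eigenspaces. At $\xi_2^*,\dots,\xi_I^*$, the eigenvalues make a single component fit as poorly as possible. At $\xi_1^*$, the anisotropy is weaker, and is tuned so that the fit keeps improving until just below the threshold.

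**Role of the size of the family.** Some restriction on the family is necessary. Suppose that it contains all positive multiples of $\mathrm{Id}+VV^T$ with $V\in\mathbb R^{d\times r}$. One component can then match the $r$ smallest eigenvalues of $H_i$ exactly, and be isotropic in the other directions. Lemma C.1(i) in dimension $d-r$ and Proposition 3.2(a) show that $K>(I-1)S(\kappa)^{(d-r)/2}$ suffices. Thus a rank proportional to $d$ lowers the exponent, while a rank $o(d/\log d)$ does not.

### 4.3 Recovery of the weights

Write $T_d(\delta)=(2\sqrt d/\delta)^{\sqrt d}$, which is $e^{o(d)}$ for fixed $\delta$.

**Theorem 4.2 (Weights).** *Fix $I\ge2$ and $\kappa>1$.*

*(a) Let $d\ge2$, $\delta\in(0,1)$ and $K\ge I\lceil\kappa^{(d-1)/2}T_d(\delta)\rceil$. For every covariance family and every $\ell\in\mathcal A(d,I,\kappa)$, every optimal path satisfies*
$$\limsup_{\omega\to0}\ \frac12\sum_{i=1}^I\big|q_\omega(U_i)-1/I\big|\le\delta .$$

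*(b) Let $(\mathcal C_d)$ be subquadratic and let $\varepsilon>0$. There is $c>0$ such that, for all large $d$, some $\ell\in\mathcal A(d,I,\kappa)$ has the following property. For every $K\le e^{-\varepsilon d}\kappa^{d/2}$, every optimal path satisfies $\limsup_{\omega\to0}q_\omega(U_i)\le e^{-cd}$ for all $i\ge2$.*

Between the two thresholds, optimal mixtures locate every mode, but their weights can be wrong by an exponential factor.

### 4.4 Fixed dimension

**Theorem 4.3.** *Let $d\ge2$, $I\ge2$ and $\kappa>1$, and let $\mathcal C$ be a covariance family consisting of diagonal matrices.*

*(a) If $K>(I-1)\kappa^{(d-1)/2}$, then for every $\ell\in\mathcal A(d,I,\kappa)$, every optimal path recovers all the global modes.*

*(b) There are $c_d>0$, depending only on $d$, and $\ell\in\mathcal A(d,I,\kappa)$ such that, for every $K\le c_d\kappa^{(d-1)/2}$, every optimal path collapses onto $\xi_1^*$.*

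In particular, no choice of $K$ based only on $d$ and $I$ works for all objectives, even in the plane.

## 5 Conclusion

We have determined the worst-case price of restricting the covariances in the variational problem behind NVA. For equally weighted modes of bounded condition number, every subquadratic family needs $S(\kappa)^{d/2+o(d)}$ components for the modes and $\kappa^{d/2+o(d)}$ for the weights. The collapse is a property of the global solution, so an annealing schedule that tracks this solution more closely cannot remove it.

Our results are asymptotic in the temperature, and we have not quantified how small $\omega$ must be. They also leave open that an algorithm locates more modes by staying at a suboptimal local solution. Future work could address both points, as well as families whose metric entropy is a small multiple of $d^2$.

# Appendices

## A The zero-temperature limit

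In this section, we prove Theorem 2.2.

**Notation.** Let $w(q)=\exp\{-\mathrm{KL}(q\|g_\omega)\}$. Under Assumption 2.1, Laplace's method gives
$$Z_\omega:=\int e^{\ell/\omega}=(1+o(1))\,(2\pi\omega)^{d/2}\sum_i\det(H_i)^{-1/2}.\tag{4}$$
Suppose that $q=\sum_j\alpha_jp_j$ with all $\alpha_j>0$. Draw $J\sim\alpha$, and draw $X\sim p_J$. For any reference density $g$,
$$\mathrm{KL}(q\|g)=\sum_j\alpha_j\mathrm{KL}(p_j\|g)-\mathcal H(J)+\mathcal H(J\mid X).\tag{5}$$
The conditional entropy $\mathcal H(J\mid X)$ is non-negative. With $W=\sum_jw(p_j)$ and $\bar\alpha_j=w(p_j)/W$, it follows that
$$\log w(q)\le\log W-\mathrm{KL}(\alpha\|\bar\alpha).\tag{6}$$

**Step 1: every allocation can be realized.** Fix a non-zero allocation $\mathbf k$. For each $i$ with $k_i\ge1$, fix $p_i\in\mathcal Q_{k_i}$, and let $p_{i,\omega}\in\mathcal Q_{k_i}$ be the law of $\xi_i^*+\sqrt\omega X$ for $X\sim p_i$.

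We have $|\ell(\xi_i^*+y)|\le C'(\|y\|^2+\|y\|^m)$ for some $C'$ and some $m\ge2$. Dominated convergence and (4) therefore give
$$w(p_{i,\omega})\to w_i:=\tilde c_i\exp\{-\mathrm{KL}(p_i\|\mathcal N(0,H_i^{-1}))\}.$$
Mix the $p_{i,\omega}$ with weights proportional to the $w_i$. They concentrate at distinct points, so $\mathcal H(J\mid X)\to0$ by Fano's inequality. By (5), the mixture has $w\to\sum_iw_i$. Optimizing over the $p_i$ and over $\mathbf k$ gives
$$\liminf_{\omega\to0}\ \sup_{q\in\mathcal Q_K}w(q)\ge\Phi_K.\tag{7}$$

**Step 2: sorting the components.** Take an optimal path and a sequence $\omega\to0$. Pass to a subsequence along which each component has one of three behaviors:

- it has weight zero;
- it has positive weight, and $(\mu_k,\Sigma_k)\to(\xi_i^*,0)$ for some $i$;
- it has positive weight, and $(\mu_k,\Sigma_k)$ stays bounded away from all the points $(\xi_i^*,0)$.

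Let $G_i$ be the set of components of the second kind that converge to $(\xi_i^*,0)$, and let $k_i=|G_i|$.

**Step 3: components of the third kind.** Let $p$ be such a component. We claim that $\limsup\mathbb E_p[\ell]<0$. Otherwise, along a further subsequence, the mass of $p$ outside every neighborhood of the modes tends to $0$. The sequence is then tight, and has a weak limit point supported on the modes. A weak limit of Gaussians is a possibly degenerate Gaussian, and the means and covariances converge with it. A Gaussian with finite support is a Dirac measure, which contradicts the third behavior.

Hence $\mathbb E_p[\ell]\le-\delta$ eventually, for some $\delta>0$. Since $\mathbb E_p[\ell]+\mathcal H(p)\le\log\int e^\ell$, for small $\omega$ we have
$$w(p)\le Z_\omega^{-1}\,e^{-\delta(1/\omega-1)}\int e^\ell\ \longrightarrow\ 0 .$$

**Step 4: components of the second kind.** Let $k_i\ge1$, and let $p_i$ be the normalized mixture of the components in $G_i$. Given $\eta\in(0,1/2)$, choose a ball $B$ around $\xi_i^*$ on which $\ell\le-(1-\eta)Q_i$.

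Under any Gaussian law, $\mathbb E[Q_i^2]\le3(\mathbb EQ_i)^2$. To see this, write $Q_i$ as a sum of squares of Gaussian variables $Y$, and use $\mathbb EY^4\le3(\mathbb EY^2)^2$ with Minkowski's inequality. For a component in $G_i$, the Cauchy–Schwarz inequality then gives
$$\mathbb E[Q_i\mathbf 1_{B^c}]\le\sqrt{3\,\mathbb P(B^c)}\ \mathbb EQ_i=o(\mathbb EQ_i).$$
As $\ell\le0$ everywhere, we eventually have $\mathbb E_{p_i}[\ell]\le-(1-2\eta)\mathbb E_{p_i}[Q_i]$. By translation and scale invariance,
$$w(p_i)\le Z_\omega^{-1}\Big(\frac{2\pi\omega}{1-2\eta}\Big)^{d/2}\det(H_i)^{-1/2}\,z_{k_i}(H_i).$$
Using (4) and letting $\eta\to0$, we obtain $\limsup w(p_i)\le\tilde c_iz_{k_i}(H_i)$.

**Step 5: conclusion.** Apply (6) to the decomposition of $q_\omega$ into the $p_i$ and the components of the third kind. Together with (7), this gives
$$\Phi_K\le\liminf w(q_\omega)\le\limsup W\le\Phi(\mathbf k)\le\Phi_K.$$
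Hence $\mathbf k$ is optimal, $w(q_\omega)\to\Phi_K$, and $w(p_i)\to\tilde c_iz_{k_i}(H_i)$. By (6), $\mathrm{KL}(\alpha\|\bar\alpha)\to0$, and Pinsker's inequality gives the limits of the weights. Since the initial sequence was arbitrary, $w(q_\omega)\to\Phi_K$ along the whole path. ∎

## B The value of one more component

**Proof of Lemma 3.1.** Let $g$ be the density of $\mathcal N(0,H^{-1})$. For an unnormalized mixture $\nu$, define
$$F(\nu)=\int\nu\Big(1+\log\frac g\nu\Big),\qquad F(0)=0 .$$
The integrand is concave in $\nu$. If $\nu=sq$ with $q\in\mathcal Q_k$, then $F(\nu)=s(1-\log s-\mathrm{KL}(q\|g))$. This is maximal at $s=e^{-\mathrm{KL}(q\|g)}$, and we then call $\nu$ *balanced*. A balanced $\nu$ of mass $s$ satisfies
$$F(t\nu)=ts(1-\log t)\qquad\text{for all }t>0 .$$
In particular, $z_k$ is the supremum of $F$ over unnormalized mixtures with $k$ terms. It is also the supremum of the masses of the balanced ones.

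*Upper bound.* Let $\nu=\nu_1+\dots+\nu_{k+1}$. Since $\nu-\nu_j\le\nu$,
$$(k+1)z_k\ge\sum_jF(\nu-\nu_j)\ge\int\sum_j(\nu-\nu_j)\Big(1+\log\frac g\nu\Big)=kF(\nu).$$
Thus $(k+1)z_k\ge kz_{k+1}$, which is the upper bound.

*Lower bound.* For $k=0$, it follows from $z_1\ge z_M/M$ and $z_M\le1$. Otherwise, we may assume that $z_M>z_k$. Take a balanced $\nu$ with $k$ terms and mass $a$, and a balanced $\nu'=\nu'_1+\dots+\nu'_M$ with mass $b\in(a,1]$. Put $t=1-a/b$. By concavity,
$$F(\nu+t\nu')\ge(1-t)F\Big(\frac\nu{1-t}\Big)+tF(\nu')=b-a\log\frac ba .$$
Consequently,
$$F(\nu+t\nu')-F(\nu)\ge\int_a^b\Big(1-\frac ax\Big)dx\ge\frac{(b-a)^2}2 .$$
A concave function $\phi$ satisfies $\phi(u+\sum_jv_j)-\phi(u)\le\sum_j[\phi(u+v_j)-\phi(u)]$ for $v_j\ge0$. Applying this under the integral gives
$$\frac{(b-a)^2}2\le\sum_{j=1}^M\big[F(\nu+t\nu'_j)-F(\nu)\big]\le M(z_{k+1}-a).$$
Let $a\to z_k$ and $b\to z_M$. ∎

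**Proof of Proposition 3.2.** (a) Suppose that an optimal allocation has $k_i=0$. It uses all $K$ components, because adding one to mode $i$ would increase its value. Since $\sum_{j\ne i}\tilde c_jz_{k_j}(H_j)\le1-\tilde c_i$, there is $j$ with $k_j\ge1$ and
$$\frac{\tilde c_j\,z_{k_j}(H_j)}{k_j}\le\frac{1-\tilde c_i}K<\tilde c_i\,z_1(H_i).$$
By the upper bound of Lemma 3.1, moving one component from $j$ to $i$ increases the value, a contradiction. Every optimal allocation therefore has $k_i\ge1$, and Theorem 2.2 applies.

(b) Let $\Delta$ and $\Delta'$ be the left and right sides of (2). By Lemma 3.1, $\tilde c_1(z_{k+1}(H_1)-z_k(H_1))\ge\Delta$ for every $k<K$. Also, $\tilde c_jz_k(H_j)\le k\Delta'$ for $j\ne1$. An allocation with $k_1<K$ thus satisfies
$$\Phi(\mathbf k)\le\tilde c_1z_K(H_1)-(K-k_1)(\Delta-\Delta')<\tilde c_1z_K(H_1).$$
The only optimal allocation is $(K,0,\dots,0)$, and Theorem 2.2 applies. ∎

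## C Estimates of the fit

**Notation.** For $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, let
$$\operatorname{cond}(H)=\frac{\lambda_1}{\lambda_d},\qquad\rho(H)=\frac{\det(H)^{1/2}}{(\operatorname{tr}H/d)^{d/2}},\qquad R(H)=\frac12\sum_{j=1}^d\log\frac{\lambda_1}{\lambda_j}.$$
In the divergence between two Gaussians, optimizing over the mean and over the scale of the covariance gives
$$z_1(H)=\sup_{\Sigma\in\mathcal C}\left(\frac{\det(H\Sigma)^{1/d}}{\operatorname{tr}(H\Sigma)/d}\right)^{d/2}.\tag{8}$$

### C.1 What isotropic components achieve

Part (ii) of the next lemma is a standard soft-covering argument (Wyner, 1975; Hayashi, 2006; Hou and Kramer, 2013). We prove the Gaussian form that we need.

**Lemma C.1.** *Let $\mathcal C$ be any covariance family, and let $\operatorname{cond}(H)\le\kappa$.*

*(i) We have $z_1(H)\ge\rho(H)\ge\max\{S(\kappa)^{-d/2},\kappa^{-(d-1)/2}\}$. If $\mathcal C$ consists of diagonal matrices and $H$ has equal diagonal entries, then $z_1(H)=\rho(H)$.*

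*(ii) If $d\ge2$, $\delta\in(0,1)$ and $M\ge e^{R(H)}T_d(\delta)$, then $z_M(H)\ge e^{-\delta}$.*

*Proof.* (i) Taking $\Sigma=\mathrm{Id}$ in (8) gives $z_1\ge\rho$. Since $\operatorname{tr}H/d\le\lambda_1$, we have $\rho\ge e^{-R(H)}\ge\kappa^{-(d-1)/2}$.

Next, rescale $H$ so that $\lambda_j=1+p_j(\kappa-1)$ with $p_j\in[0,1]$. Concavity of the logarithm gives $\lambda_j\ge\kappa^{p_j}$. If $\bar p$ is the mean of the $p_j$, then
$$\rho^{-2/d}\le\frac{1+\bar p(\kappa-1)}{\kappa^{\bar p}}\le S(\kappa).$$
In the diagonal case, $\operatorname{tr}(H\Sigma)=(\operatorname{tr}H/d)\operatorname{tr}\Sigma$, and $\det(\Sigma)^{1/d}\le\operatorname{tr}\Sigma/d$. Hence (8) is at most $\rho(H)$.

(ii) Let $g$ be the density of $\mathcal N(0,H^{-1})$, and let $\varphi_\mu$ be that of $\mathcal N(\mu,\lambda_1^{-1}\mathrm{Id})$. Draw $\mu_1,\dots,\mu_M$ independently from $\mathcal N(0,H^{-1}-\lambda_1^{-1}\mathrm{Id})$, so that $\mathbb E\varphi_{\mu_k}=g$. Let $q=M^{-1}\sum_k\varphi_{\mu_k}$.

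Draw $X\sim\varphi_{\mu_1}$, and put $\iota=\log(\varphi_{\mu_1}(X)/g(X))$. By symmetry, and by Jensen's inequality over $\mu_2,\dots,\mu_M$,
$$\mathbb E\,\mathrm{KL}(q\|g)=\mathbb E\log\frac{q(X)}{g(X)}\le\mathbb E\log\Big(1+\frac{e^\iota}M\Big)\le\frac{\mathbb Ee^{\tau\iota}}{\tau M^\tau},\qquad0<\tau<1 .$$
The last step uses $\log(1+x)\le x^\tau/\tau$.

In an eigenbasis of $H$, we have $\iota=R(H)+\frac12\sum_j(Y_j^2-\tilde Y_j^2)$, where $Y_j=\sqrt{\lambda_j}X_j$ and $\tilde Y_j=\sqrt{\lambda_1}(X-\mu_1)_j$. These are independent pairs of standard Gaussians with correlations $\sqrt{\lambda_j/\lambda_1}$. The variables $Y_j-\tilde Y_j$ and $Y_j+\tilde Y_j$ are independent. Hence $\frac12(Y_j^2-\tilde Y_j^2)$ is distributed as $\sqrt{1-\lambda_j/\lambda_1}$ times a product of two independent standard Gaussians. It follows that
$$\mathbb Ee^{\tau\iota}\le e^{\tau R(H)}(1-\tau^2)^{-d/2}.$$
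For $\tau=d^{-1/2}$, the last factor is at most $2$. Therefore $\mathbb E\,\mathrm{KL}(q\|g)\le2\sqrt d\,(e^{R(H)}/M)^{1/\sqrt d}\le\delta$. ∎

### C.2 A subquadratic family does not help on a random subspace

We use the following concentration inequality (Meckes, 2019, Theorem 5.17). If $O$ is uniform on $SO(d)$ and $f$ is $\Lambda$-Lipschitz in Frobenius norm, then for $t>0$,
$$\mathbb P\big(|f(O)-\mathbb Ef(O)|\ge t\big)\le2\exp\Big(-\frac{(d-2)t^2}{24\Lambda^2}\Big).\tag{9}$$

**Lemma C.2.** *Let $(\mathcal C_d)$ be subquadratic and let $p\in(0,1)$. There are numbers $\delta_d\to0$ and orthogonal projections $P=P_d$ of rank $\lfloor pd\rfloor$ such that, for large $d$ and all $a,b>0$, the matrix $A=aP+b(\mathrm{Id}-P)$ satisfies*
$$z_1(A)\le\rho(A)\exp\big(\delta_d\operatorname{cond}(A)\,d\big).$$

*Proof.* It is enough to prove this for each fixed $\delta\in(0,1)$ and all large $d$, since we can then let $\delta$ decrease slowly with $d$. Put $p_d=\lfloor pd\rfloor/d$. By (8), we may restrict attention to $\Sigma\in\mathcal C_d$ with $\operatorname{tr}\Sigma=d$.

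*Truncation.* Let $\bar\Sigma$ be obtained by replacing each eigenvalue $\sigma_j$ of $\Sigma$ by $\min(\sigma_j,1/\delta)$. The map $\Sigma\mapsto\bar\Sigma$ is the Frobenius projection onto the convex set $\{X\preceq\delta^{-1}\mathrm{Id}\}$, so it is $1$-Lipschitz. We have $\|\bar\Sigma\|_F^2\le d/\delta$. Moreover,
$$\log\det\Sigma-\log\det\bar\Sigma=\sum_j\log_+(\delta\sigma_j)\le\delta d .$$
With $t=\operatorname{tr}\bar\Sigma/d$, this gives $\det(\Sigma)^{1/d}\le e^\delta t$.

*Choice of the subspace.* Let $P=OP_0O^T$, where $P_0$ is a fixed projection of rank $\lfloor pd\rfloor$ and $O$ is uniform on $SO(d)$. For fixed $\Sigma$, the function $O\mapsto\operatorname{tr}((P-p_d\mathrm{Id})\bar\Sigma)$ has mean zero and is $2\|\bar\Sigma\|_F$-Lipschitz. By (9), its absolute value exceeds $\delta d/2$ with probability at most $2\exp(-\delta^3d(d-2)/384)$.

Take a union bound over a $\delta\sqrt d$-net with $e^{o(d^2)}$ elements. Since $\|P-p_d\mathrm{Id}\|_F\le\sqrt d/2$, passing from a net point to a neighbor changes the function by at most $\delta d/2$. Thus, with probability tending to one,
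$$\big|\operatorname{tr}((P-p_d\mathrm{Id})\bar\Sigma)\big|\le\delta d\qquad\text{for all such }\Sigma .$$
Fix a projection with this property.

*Conclusion.* Write $A=\bar a\,\mathrm{Id}+(a-b)(P-p_d\mathrm{Id})$, where $\bar a=\operatorname{tr}A/d$, and let $u=\operatorname{tr}(A\Sigma)/d$. Then
$$u\ge\operatorname{tr}(A\bar\Sigma)/d\ge\bar at-|a-b|\delta,\qquad u\ge\min(a,b).$$
Hence $\bar at\le u(1+\delta\operatorname{cond}A)$, and so $\det(\Sigma)^{1/d}/u\le e^{2\delta\operatorname{cond}A}/\bar a$. Substituting in (8) proves the claim. ∎

### C.3 Converse for mixtures

The components of a mixture may use exponentially many different covariances. The next lemma reduces the analysis of such a mixture to that of one component, by convexity in $H$.

**Lemma C.3.** *Let $P$ be as in Lemma C.2. Fix $\gamma\in(0,1)$ and $\eta>0$, and let $H=P+\gamma(\mathrm{Id}-P)$. There is $c>0$ such that, for all large $d$,*
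$$K\le e^{R(H)-\eta d}\quad\Longrightarrow\quad z_K(H)\le e^{-cd}.$$

*Proof.* For positive definite $A$, set
$$u_K(A)=\log z_K(A)-\tfrac12\log\det A=\sup_{q\in\mathcal Q_K}\Big\{\mathcal H(q)-\tfrac12\mathbb E_q[\xi^TA\xi]\Big\}-\tfrac d2\log2\pi .$$
As a supremum of affine functions, $u_K$ is convex. If $H=\theta A+(1-\theta)B$ with $A,B$ positive definite and $\theta\in(0,1)$, the bounds $z_K(A)\le Kz_1(A)$ and $z_K(B)\le1$ give
$$u_K(H)\le\theta\big(\log K+u_1(A)\big)-\tfrac{1-\theta}2\log\det B.\tag{10}$$

Choose
$$A=(1-e^{-\eta})H+e^{-\eta}P/p_d,\qquad\theta=p^2\min(\eta,1)/8 .$$
The matrix $A$ has the form required in Lemma C.2, its condition number is bounded in $d$, and $\operatorname{tr}A/d\ge e^{-\eta}$. Therefore
$$u_1(A)\le-\tfrac d2\log(\operatorname{tr}A/d)+o(d)\le\eta d/2+o(d).$$

The matrix $B=(H-\theta A)/(1-\theta)$ equals $H(\mathrm{Id}+\frac\theta{1-\theta}E)$, where $E=e^{-\eta}(\mathrm{Id}-P/p_d)$. Note that $E$ commutes with $H$, has trace zero, and has operator norm at most $1/p_d$. For large $d$ we have $\theta\le p_d/4$, so the eigenvalues $x$ of $\frac\theta{1-\theta}E$ satisfy $|x|\le4\theta/(3p_d)\le1/3$. Thus $B$ is positive definite, and $\log(1+x)\ge x-x^2$ gives
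$$\log\det B\ge\log\det H-2d\theta^2/p_d^2 .$$

Finally, $\frac12\log\det H=-R(H)$. Substituting in (10),
$$\log z_K(H)\le\theta\big(\log K-R(H)+\eta d/2+o(d)\big)+\frac{d\theta^2}{p_d^2}\le\theta\eta d\Big(-\frac12+\frac18+o(1)\Big).$$
We may take $c=\theta\eta/4$. ∎

## D Proofs of the bounds on the number of components

In each construction, we specify $H_1,\dots,H_I$ up to scale. Rescaling them to determinant one does not change any $z_k(H_i)$, and (1) then gives an objective with $\tilde c_i=1/I$.

### D.1 Proof of Theorem 4.1

(a) Combine Proposition 3.2(a) with the bound $z_1(H_i)\ge S(\kappa)^{-d/2}$ of Lemma C.1(i).

(b) Let $s=\frac12\log S(\kappa)$. Decreasing $\varepsilon$ strengthens the claim, so we may assume that $\varepsilon<s$. Let $p\in(0,1)$ attain the maximum in (3), and take $P$ from Lemma C.2. Define $\gamma\in(0,1)$ by
$$(1-p)\log(1/\gamma)=2s-\varepsilon .$$
Since $2s=\log(1+p(\kappa-1))-p\log\kappa\le(1-p)\log\kappa$, we have $\gamma\ge1/\kappa$. Set
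$$H_1=P+\gamma(\mathrm{Id}-P),\qquad H_j=\kappa P+(\mathrm{Id}-P)\quad\text{for }j\ge2 .$$
All the condition numbers are at most $\kappa$. We now check (2).

For $j\ge2$, we have $\rho(H_j)=e^{-sd+O(1)}$. Lemma C.2 gives $z_1(H_j)\le e^{-sd+o(d)}$.

At the first mode, $R(H_1)=(s-\varepsilon/2)d+O(1)$. Let
$$M=\big\lceil e^{R(H_1)}T_d(1/2)\big\rceil=e^{(s-\varepsilon/2)d+o(d)}.$$
Lemma C.1(ii) gives $z_M(H_1)\ge e^{-1/2}>0.6$. Lemma C.3, with $\eta=\varepsilon/3$, gives $z_K(H_1)\le0.1$ for all $K\le e^{(s-\varepsilon)d}$ once $d$ is large. For all these $K$, we have $M>K$ and
$$\frac{(z_M(H_1)-z_K(H_1))^2}{2M}\ge\frac1{8M}=e^{-(s-\varepsilon/2)d+o(d)}>z_1(H_j)$$
for large $d$. Proposition 3.2(b) concludes the proof. ∎

### D.2 Proof of Theorem 4.2

By Theorem 2.2, every limit point of $(q_\omega(U_i))_{i\in[I]}$ has the form $\alpha_i=z_{k_i}(H_i)/(I\Phi_K)$ for some optimal allocation $\mathbf k$.

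(a) We have $e^{R(H_i)}\le\kappa^{(d-1)/2}$. Giving $\lceil\kappa^{(d-1)/2}T_d(\delta)\rceil$ components to each mode shows that $\Phi_K\ge e^{-\delta}$, by Lemma C.1(ii). Hence $1/I\ge e^{-\delta}\alpha_i$, and
$$\frac12\sum_i|\alpha_i-1/I|=\sum_i(\alpha_i-1/I)_+\le1-e^{-\delta}\le\delta .$$

(b) Choose $p\in(0,1)$ with $p\log\kappa\le\varepsilon$, and take $P$ from Lemma C.2. Set $H_1=\mathrm{Id}$, and $H_i=P+\kappa^{-1}(\mathrm{Id}-P)$ for $i\ge2$. Then $R(H_i)\ge\frac d2\log\kappa-\varepsilon d/2$ for $i\ge2$. Lemma C.3, with $\eta=\varepsilon/2$, gives $z_K(H_i)\le e^{-cd}$ throughout the stated range of $K$. Since $z_1(H_1)=1$, we have $\Phi_K\ge1/I$. Therefore $\alpha_i\le z_K(H_i)\le e^{-cd}$. ∎

### D.3 Proof of Theorem 4.3

(a) Combine Proposition 3.2(a) with the bound $z_1(H_i)\ge\kappa^{-(d-1)/2}$ of Lemma C.1(i).

(b) Let $v=d^{-1/2}(1,\dots,1)^T$. For $t\ge1$, let $A_t=\mathrm{Id}+(t-1)vv^T$ and $N(t)=t^{(d-1)/2}=e^{R(A_t)}$. Write $D=d^{d/2}$ and $T=T_d(1/2)$. The diagonal entries of $A_t$ are equal and at least $t/d$, so Lemma C.1(i) gives
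$$z_1(A_t)=\rho(A_t)\le D/N(t).$$
Set $c_d=1/(320D^2T)$. If $c_dN(\kappa)<1$, there is nothing to prove. Otherwise, there is $t\in(1,\kappa)$ with $N(t)=N(\kappa)/(32DT)$. Take $H_1=A_t$, and $H_j=A_\kappa$ for $j\ge2$.

For $K\le c_dN(\kappa)=N(t)/(10D)$, we have $z_K(H_1)\le Kz_1(H_1)\le0.1$. For $M=\lceil TN(t)\rceil\le2TN(t)$, Lemma C.1(ii) gives $z_M(H_1)>0.6$. Thus $M>K$, and
$$\frac{(z_M(H_1)-z_K(H_1))^2}{2M}\ge\frac1{16\,T\,N(t)}=\frac{2D}{N(\kappa)}>z_1(H_j).$$
Proposition 3.2(b) concludes the proof. ∎

### D.4 Computations for the example in the plane

The values of $z_1$ follow from Lemma C.1(i). To bound $z_2(H_1)$, take $m$ parallel to $(1,-1)^T$ with $\|m\|^2=5/26$, and let $q$ be the equally weighted mixture of $p_\pm=\mathcal N(\pm m,\mathrm{Id}/26)$. Since $H_1m=2m$,
$$\mathrm{KL}\big(p_\pm\,\|\,\mathcal N(0,H_1^{-1})\big)=\log\tfrac{13}5+\tfrac5{26}.$$

We bound the conditional entropy in (5) by a Bhattacharyya coefficient, as in Kolchinsky and Tracey (2017). Let $r_\pm(X)$ be the conditional probabilities of the two labels. Shannon entropy is at most Rényi entropy of order $1/2$, so Jensen's inequality gives
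$$\mathcal H(J\mid X)\le\mathbb E\log\big(1+2\sqrt{r_+r_-}\big)\le\log\Big(1+\int\sqrt{p_+p_-}\Big)=\log\big(1+e^{-5/2}\big).$$
By (5),
$$z_2(H_1)\ge\frac5{13}\cdot\frac{2e^{-5/26}}{1+e^{-5/2}}>0.586 .\qquad∎$$
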